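\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\title{Fragments versus spare memory in LRU caches\\ with Shot Noise request processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a Least Recently Used (LRU) cache should place contents of variable sizes when stored data cannot be moved. The cache has capacity $C$ and $s$ units of spare memory, and it may split a content into non-adjacent fragments. Requests follow the Shot Noise Model with bounded intensities and finite mean volume. Sizes are i.i.d.\ with a bounded density on $[a,1]$, $a>0$, and the arrival rate of new contents is proportional to $C$. Over time horizons polynomial in $C$, we prove that for each fixed $k$ the spare memory needed for a time average of $k+o(1)$ fragments per content is $C^{1/2^k}$, up to powers of $\log C$. The lower bound holds for every online allocator. With $s=(\log C)^{14}$, the optimal average is $(1+o(1))\log_2\log C$ fragments. By comparison, $k$ equal chunks per content waste memory of order $C/k$. Filling the gaps in an order chosen without regard to the new content produces polynomially many fragments per content whenever $s\le C^\alpha$ with $\alpha<1$.
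\end{abstract}

\section{Introduction}

The caches of a content delivery network hold objects of different sizes, and they commonly decide what to keep by the Least Recently Used (LRU) rule. The hit probability of such a cache is now well understood. Che's approximation \cite{che}, which goes back to Fagin \cite{fagin}, replaces the random eviction time by a constant. It has been justified for independent references \cite{frr} and for independent stationary request processes \cite{jnt}. Leonardi and Torrisi \cite{lt} justified it for the Shot Noise Model (SNM) of \cite{snm}, in which contents appear and then lose their popularity, and its error was expanded in \cite{ogs}. See \cite{che26} for a recent discussion of variable sizes.

These analyses describe the memory by one number: a set of contents fits if their sizes add up to at most the capacity. Leonardi and Torrisi \cite[Section 3.5]{lt} point out what this description hides. The holes left by evicted contents do not match the incoming one, which has to be scattered over several of them, and scattered data are slow to read. They avoid the difficulty by cutting all contents into equal chunks, whose length is tuned to balance lost memory against speed. Two questions remain. What is the best possible balance, and do equal chunks come close to it? And how bad is the scattering if one simply fills the holes?

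In this paper we answer the first question up to logarithmic factors and give a polynomial lower bound for the second. We consider a large LRU cache of capacity $C$ which never moves stored data, over a time horizon polynomial in $C$. Traffic follows an SNM with bounded intensities and finite mean volume, scaled so that the eviction time stays constant. Sizes are i.i.d., with a bounded density on an interval $[a,1]$, $a>0$. We show that an average of $k+o(1)$ fragments per content requires, and can be achieved with, spare memory
\[
C^{1/2},\quad C^{1/4},\quad C^{1/8},\quad\dots\qquad\text{for }k=1,2,3,\dots,
\]
up to powers of $\log C$. Each additional fragment thus takes the square root of the memory overhead, whereas $k$ equal chunks leave an overhead of order $C/k$. About $\log_2\log C$ fragments are necessary and sufficient to bring the overhead down to $(\log C)^{14}$.

The upper bound comes from an explicit allocator which knows neither the popularity profiles nor the size density. The lower bound holds even for allocators that know the whole catalogue in advance. Both proofs rest on the concentration of the eviction time, the phenomenon behind Che's approximation.

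\section{System description and motivations}

The cache keeps contents of total size at most $C$. A request for a stored content is a \emph{hit}. Any other request is a \emph{miss}: the least recently requested contents are evicted until the total size, including the requested content, is at most $C$, and that content is then inserted. The period from an insertion to the corresponding eviction is a \emph{sojourn}.

The physical memory is the interval $[0,C+s)$, where $s\ge0$ is the \emph{spare memory}. Its maximal free intervals are called \emph{gaps}. At a miss, after the evictions, an \emph{allocator} gives the new content a finite union of free half-open intervals whose total length is its size. The connected components of this union are the \emph{fragments} of the content. They stay in place until it is evicted. The allocator has no influence on hits and misses, and its only aim is to keep the number of fragments small.

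Under first-in first-out eviction the problem is trivial, since a circular buffer needs no spare memory and splits at most one stored content. Under LRU every hit postpones an eviction, so that neighbours in memory leave at unrelated times.

Storage allocation is a classical subject \cite[Section 2.5]{knuth}. Its probabilistic theory mostly concerns contiguous placement, that is, $k=1$, in infinite-server models with $n$ items on average \cite{cks,cl}. There Coffman and Leighton \cite{cl} obtained expected waste $O(\sqrt n\log^{3/4}n)$ by dividing the memory into cells in advance. The model closest to ours is that of Coffman, Robert, Simatos, Tarumi and Zussman \cite{crstz}, in which a saturated system with exponential holding times splits each item over the gaps. They proved that the mean number of fragments stays bounded in time, and they studied its dependence on the system size by simulation.

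For worst-case inputs, contiguous placement costs a logarithmic factor in memory \cite{robson}. Bender et al.\ \cite{bender} recently showed that allowing few fragments on aggregate reduces this to a doubly logarithmic factor. Those multiplicative bounds reflect the range of the sizes, while ours concern comparable sizes and an additive overhead that is a vanishing fraction of the memory. Another line of work obtains a small overhead by moving stored data \cite{fksw,jin}. We know of no earlier determination of the optimal waste exponent for $k\ge2$ fragments in a stochastic model.

\section{Shot Noise Model and fragmentation analysis}

Contents enter the catalogue at the points $\xi_m$ of a Poisson process of rate $\lambda$ on $\R$. They carry i.i.d.\ marks $Z_m$ and i.i.d.\ sizes $A_m$, all independent. Given the catalogue $\{(\xi_m,Z_m,A_m)\}$, the requests for the contents form independent Poisson processes with intensities $h(t-\xi_m,Z_m)$, where $h\ge0$ is measurable and $h(u,z)=0$ for $u<0$. Throughout the paper we assume that
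\begin{equation}\label{eq:A1}
h\le\bar h<\infty,\qquad V:=\EE\int_0^\infty h(u,Z_1)\,du\in(0,\infty),
\end{equation}
and that
\begin{equation}\label{eq:A2}
A_1\text{ takes values in $[a,1]$ for some $a>0$, and has a density bounded by }\bar f.
\end{equation}

We call the first request for a content its \emph{birth}. Its \emph{pattern} $\Pi$ is the finite set of its request times, measured from the birth. By the displacement theorem, the births form a Poisson process of rate $\lambda p$, where $p:=\EE[1-e^{-\int h(u,Z_1)du}]$. This process is independently marked by sizes and patterns, and $\EE[\#\Pi]=V/p$. As in \cite{lt}, the number of contents requested in an interval of length $t$ is Poisson with mean $\lambda g(t)$, where
\[
g(t):=\int_0^\infty\EE\Big[1-e^{-\int_{u-t}^uh(v,Z_1)\,dv}\Big]du=p\,\EE\big|\Pi+[0,t]\big|
\]
and $|\cdot|$ is Lebesgue measure. The second expression gives
\begin{equation}\label{eq:gprime}
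g'(t)=p\big(1+\EE\,\#\{\text{spacings of $\Pi$ longer than }t\}\big)\in[p,V].
\end{equation}
The function $g'$ is Lipschitz. Indeed, a content has on average at most $V\bar h(t'-t)$ pairs of requests whose distance lies in $(t,t']$.

\subsection{Formal definition of the fragmentation cost}

Che's approximation of the eviction time is the solution $t_C$ of $\lambda\EE[A_1]g(t_C)=C$. As in \cite{ogs}, we let $C$ and $\lambda$ grow with $t_C$ fixed. We take $t_C$ as the unit of time, so that
\begin{equation}\label{eq:scaling}
C=\lambda\,\EE[A_1]\,g(1).
\end{equation}
The cache is empty at time $0$ and is observed up to time $\tau:=C^\beta$, where $\beta\ge1$ is an arbitrary constant.

Let $\mathcal F_t$ be generated by the entire catalogue, the private randomness of the allocator and the requests up to time $t$. The placement made at time $t$ must be $\mathcal F_t$-measurable. Let $N(t)$ be the number of stored contents and $F(t)$ the total number of their fragments. The cost of the allocator is the average number of fragments per content,
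\[
\overline F:=\int_0^\tau F(t)\,dt\Big/\int_0^\tau N(t)\,dt .
\]

We write $\ell:=\lceil\log C\rceil$ and always take $C$ large. Implicit constants, and the positive constants $c,c_0,c_1,\kappa$, depend only on $h$, $\beta$ and the laws of $Z_1$ and $A_1$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(C^{-n})$ for every $n$.

\subsection{Asymptotic analysis of $\overline F$}

Our main results are the next two theorems. In both, the integer $k\ge1$ may depend on $C$.

\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:scaling}. If $k\le\log_2\log_2C$ and
\[
s\ge C^{1/2^k}(\log C)^{13},
\]
then there is an allocator for which, w.o.p., $\overline F\le k+O(1/\log C)$ and no content has more than $O(\log^2C)$ fragments during $[0,\tau]$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Assume \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:scaling}. If
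\[
s+2\le C^{1/2^k}(\log C)^{-4},
\]
then for every $\theta\in(0,1)$ we have $\PP\big(\overline F\le\theta(k+1)\big)\to0$ as $C\to\infty$, uniformly over all allocators.
\end{Theorem}

Define the optimal cost $F^*(C,s)$ as the infimum of the numbers $x$ such that some allocator achieves $\PP(\overline F\le x)\ge1/2$.

\begin{Corollary}\label{cor:stair}
Assume \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:scaling}.\\
$(i)$ If $k\ge1$ and $2^{-k}<\alpha<2^{1-k}$ are fixed, then $F^*(C,C^\alpha)\to k$.\\
$(ii)$ If $(\log C)^{14}\le s\le C^{o(1)}$, then $F^*(C,s)=(1+o(1))\log_2(\log C/\log s)$.
\end{Corollary}

An allocator is called \emph{scanning} if at each miss it orders the gaps and fills them one after the other, the last one partially from one end. The order may depend on the past and on the number of contents just evicted, but not otherwise on the new content. Examples are the order of the addresses, a cyclic order and largest gap first, the kinds of rule considered in \cite{crstz}.

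\begin{Theorem}\label{thm:scan}
Assume \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:scaling}. If $s\le C^\alpha$ for a fixed $\alpha\in[0,1)$, then every scanning allocator satisfies $\PP\big(\overline F\le C^{(1-\alpha)/7}\big)\to0$.
\end{Theorem}

\begin{Remark}
Suppose that contents are cut into chunks of length $\sigma\le1$. By \eqref{eq:A2}, the unused part of the last chunk is shorter than $\sigma/(4\bar f)$ with probability at most $1/2$. The number of chunks per content is of order $1/\sigma$. Hence $k$ chunks per content waste a fraction of the memory of order $1/k$. For fixed $k$, Theorem \ref{thm:upper} replaces this fraction by $C^{-1+1/2^k+o(1)}$.
\end{Remark}

\begin{Remark}
Under Che's approximation the hit probability is $1-g'(t_C)/V$. Since $g'$ is Lipschitz and at least $p$, using the spare memory as extra capacity would raise this value by only $O(s/C)$.
\end{Remark}

\begin{Remark}
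The allocator of Theorem \ref{thm:upper} uses $C$, $k$, $a$, the size of the requested content, its own randomness, and one bit telling whether the request is a birth. It lets a fraction $O(\ell^{-3})$ of the contents exceed $k$ fragments. We do not know whether the same exponent is attainable with no exceptions, nor the order of $F^*(C,0)$. Note also that \eqref{eq:A1} requires the Pareto volumes used in the examples of \cite{lt} to be truncated.
\end{Remark}

Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}. Theorems \ref{thm:lower} and \ref{thm:scan} are proved in Section \ref{sec:lower}.

\begin{proof}[Proof of Corollary \ref{cor:stair}]
For $(i)$, apply Theorem \ref{thm:upper} with $k$ and Theorem \ref{thm:lower} with $k-1$. When $k=1$, use $\overline F\ge1$ in place of the latter.

For $(ii)$, apply Theorem \ref{thm:upper} with $k=\lceil\log_2(14\log C/\log s)\rceil$, for which $C^{1/2^k}\le s^{1/14}$. Then apply Theorem \ref{thm:lower} with $k=\lfloor\log_2(\log C/(2\log s))\rfloor$, for which $C^{1/2^k}\ge s^2$. These two integers tend to infinity and differ by $O(1)$.
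\end{proof}

\subsection{The eviction time and the flow of contents}

For $0\le r\le t$, let $Y[r,t]$ be the total size of the distinct contents requested in $[r,t]$, and put
\[
e(r):=\inf\{t\ge r:\ Y[r,t]>C\},\qquad t_0:=e(0).
\]
List the contents requested since time $0$ in order of recency. By induction on the requests, the cache holds the longest initial segment of this list that fits. So a content requested at time $r$ is evicted at time $e(r)$, unless it is requested again before then.

The first eviction occurs at $t_0$. From $t_0-$ on, the stored volume lies in $(C-1,C]$. We always have $N(t)\le C/a$, and a miss evicts at most $\lceil1/a\rceil$ contents. The function $e$ is non-decreasing, so for every interval $I$ the set
\[
I^*:=\{r\ge0:\ e(r)\in I\}
\]
is an interval. A sojourn that starts at a birth is called a \emph{first sojourn}.

The allocator will give the contents i.i.d.\ colours. A \emph{group} consists of the contents whose size and colour lie in a prescribed set, and $\nu$ denotes the probability of that set. We put $\delta:=C^{-1/3}$.

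\begin{Lemma}\label{lem:flow}
Fix a family of polynomially many groups. W.o.p., the following hold for all these groups, all $r\in[0,\tau]$ and all intervals $I\subset[t_0,\tau]$ with $|I|\le1/2$.\\
$(i)$ $|e(r)-r-1|\le\delta$.\\
$(ii)$ $|I^*|=|I|+O(|I|/\ell^4+\ell^6/C)$.\\
$(iii)$ The numbers of insertions and of evictions of the group during $I$ are both of the form $\lambda\nu g'(1)|I|+O(\lambda\nu|I|/\ell^4+\ell^6)$.\\
$(iv)$ The number of first sojourns of the group that end in $I$ exceeds the number that start in $I$ by at most $O(\lambda\nu|I|/\ell^4+\ell^6)$.\\
$(v)$ At $t_0-$ and throughout $[t_0,\tau]$, the group has $\lambda\nu g(1)+O(\lambda\nu/\ell^4+\ell^6)$ stored contents.
\end{Lemma}

\begin{proof}
If $X$ is the sum of a $[0,1]$-valued function over the points of a Poisson process, Bernstein's inequality states that $\PP(|X-\EE X|\ge u)\le2\exp(-u^2/(2\EE X+2u/3))$. It follows that
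\begin{equation}\label{eq:conc}
\PP\big(|X-\EE X|>\gamma\,\EE X+\ell^2/\gamma\big)\le2e^{-\ell^2/3},\qquad0<\gamma\le1 .
\end{equation}
We apply this to sums attached to time intervals and monotone in the interval. A union bound over endpoints in $C^{-1}\mathbb Z$ makes the estimates simultaneous for all intervals, since rounding the endpoints changes the means by $O(1)$.

By \eqref{eq:gprime} and \eqref{eq:scaling}, $\EE Y[r,r+1-\delta]\le C-cC\delta$ and $\EE Y[r,r+1+\delta]\ge C+cC\delta$. So \eqref{eq:conc} with $\gamma=\delta/\ell$ gives $(i)$. In the rest of the proof we take $\gamma=\ell^{-4}$.

Call a request \emph{$u$-opening} if its content has no request in the preceding $u$ time units, and \emph{$u$-closing} if it has none in the following $u$ time units. By \eqref{eq:gprime}, both kinds occur in the group at rate $\lambda\nu g'(u)$. A content has at most one request of each kind in an interval shorter than $u$, so \eqref{eq:conc} applies to their numbers and to their total sizes.

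By $(i)$, the number of insertions in $I$ lies between the numbers of $(1+\delta)$-opening and $(1-\delta)$-opening requests in $I$. Likewise, the number of evictions in $I$ lies between the numbers of $(1+\delta)$-closing and $(1-\delta)$-closing requests in $I^*$, and $|I^*|\le|I|+2\delta$. Since $g'$ is Lipschitz, we obtain $(iii)$ for the insertions, and $(iii)$ for the evictions with $|I^*|$ in place of $|I|$.

The same estimates hold for the total inserted and evicted volumes, with $\EE[A_1]$ in place of $\nu$. These two volumes differ by at most $1$. This gives $(ii)$, which in turn completes $(iii)$.

The last request of a first sojourn is either the earliest $(1+\delta)$-closing request of its content, or is followed by a spacing in $[1-\delta,1+\delta]$. Such requests are $(1-\delta)$-closing and occur in the group at rate $\lambda\nu(p+O(\delta))$, while births occur at rate $\lambda\nu p$. So $(iv)$ follows from \eqref{eq:conc} and $(ii)$.

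Finally, the contents stored at time $t$ include those requested in $(t-1+\delta,t)$, and they were all requested in $[t-1-\delta,t]$. This gives $(v)$.
\end{proof}

\section{An allocator with $k$ fragments per content}\label{sec:upper}

As in \cite{cl}, we divide the memory into fixed \emph{slots}. Each size is written with $k$ digits, and each digit is stored in one slot. The radices are chosen so that one spare slot of every class costs little memory.

Left to itself, the demand for a class would fluctuate by the square root of its mean, which is far too much. We therefore use a small fraction of the contents to hold every demand almost constant. The threshold rule that does this is reminiscent of trunk reservation \cite{kelly}, and the auxiliary lengths are powers of two, as in the buddy system \cite{knuth}.

\subsection{Definition of the allocator}

\paragraph{Slots.}
Let $K$ be the smallest power of two with $K\ge C^{1/2^k}$. Since $2^k\le\log_2C$, we have $C\le K^{2^k}\le C^2$. Put
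\[
d_j:=K^{1-2^j},\qquad0\le j\le k .
\]
Then $d_0=1$, $C^{-2}\le d_k\le K/C$, and
\begin{equation}\label{eq:radix}
d_{j-1}^2/d_j=K,\qquad1\le j\le k .
\end{equation}
Round each size $A$ up to a multiple $\hat A\le1$ of $d_k$, and expand it greedily as
\[
\hat A=\sum_{j=1}^kn_jd_j,\qquad0\le n_j\le d_{j-1}/d_j .
\]
For $1\le n\le d_{j-1}/d_j$, the slots of the \emph{digit class} $(j,n)$ have length $nd_j$. The digit classes of a content are the pairs $(j,n_j)$ with $n_j\ne0$.

Let $\Delta$ be the largest power of two not exceeding $a/(2\ell+1)$. For each length $\sigma\in\{d_k,2d_k,4d_k,\dots,\Delta\}$ there is also a \emph{binary class} of slots. All classes except the binary class $\Delta$ are called \emph{regulated}. There are $O(kC)$ of them, and by \eqref{eq:radix}
\begin{equation}\label{eq:onecopy}
\text{one slot from each regulated class gives a total length of at most }kK+1 .
\end{equation}

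\paragraph{Storing a content.}
Each content is coloured once and independently. It is \emph{red} with probability $\varepsilon:=\ell^{-3}$, \emph{blue} with probability $\varepsilon$, and \emph{plain} otherwise.
\begin{itemize}
\item A plain content takes one slot from each of its digit classes.
\item A red content does the same, except that in a first sojourn it may \emph{decline} some of these slots. It takes the declined length in binary slots.
\item A blue content takes the whole length $\hat A$ in binary slots.
\end{itemize}
A length is taken in binary slots as follows. For $\sigma=d_k,2d_k,\dots,\Delta/2$ in turn, the content takes a \emph{single} slot of length $\sigma$ if the length still due is an odd multiple of $\sigma$. A blue content in a first sojourn may also take a \emph{bundle} of $2\ell$ slots of length $\sigma$. What remains at the end is a multiple of $\Delta$ and is taken in slots of length $\Delta$. The length due never becomes negative. This is clear when there are no bundles, and otherwise it follows from $\hat A\ge a\ge(2\ell+1)\Delta$.

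In every case the slots of a content have total length $\hat A$. A plain content uses at most $k$ slots, and any content uses $O(\ell^2)$.

\paragraph{Regulation.}
The \emph{candidates} of a digit class are the first sojourns of the red contents having that digit class. Such a candidate is of type $1$ if it declines the slot. The candidates of a regulated binary class are the first sojourns of the blue contents. Such a candidate is of type $1$ if it takes a bundle from that class. All other candidates are of type $0$.

Let $U(t)$ be the number of slots of a given class in use at time $t$, and let $U^0:=U(t_0-)$. Put
\[
Q(t):=U^0-U(t)\quad\text{for a digit class},\qquad Q(t):=\frac{U(t)-U^0}{2\ell}\quad\text{for a binary class}.
\]
Before $t_0$, the type of a candidate is decided by a fair coin. From $t_0$ on, a candidate born at time $t$ is of type $1$ if and only if $Q(t-)<0$.

\paragraph{Layout.}
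Before $t_0$, slots are cut from the memory from left to right as they are needed. At $t_0$ the allocator also cuts $\ell^{12}$ reserve slots of each regulated class, and $\lceil s_0/\Delta\rceil$ reserve slots of length $\Delta$, where
\[
s_0:=1+K/a+\ell^{12}(kK+1).
\]
No slot is created after that. If a required slot is ever unavailable, the allocator abandons the slots and fills gaps from left to right. For the analysis, we define the processes $U$ by the rules above as if the supply of slots were unlimited.

\subsection{Stability of the demand for slots}

Theorem \ref{thm:upper} is a consequence of the next estimate.

\begin{Lemma}\label{lem:reg}
W.o.p., $|U(t)-U^0|\le\ell^{12}$ for all regulated classes and all $t\in[t_0,\tau]$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The slots in use have total length at most $C+(C/a)d_k\le C+K/a$. From $t_0-$ on, this length exceeds $C-1$. By Lemma \ref{lem:reg} and \eqref{eq:onecopy}, the length in use in the binary class $\Delta$ therefore stays within $s_0$ of its value at $t_0-$. Hence, w.o.p., no class ever runs out of slots. All the slots together have length at most $C+2s_0$. Since $K\le2C^{1/2^k}$ and $k=O(\log\ell)$, we have $2s_0\le s$.

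By Lemma \ref{lem:flow}$(v)$, at most $O(\varepsilon C)$ red or blue contents are stored at any time. A content has no more fragments than slots, so
\[
F(t)\le kN(t)+O(\varepsilon\ell^2C)=kN(t)+O(C/\ell).
\]
The bound on $\overline F$ follows because $N(t)\ge C-1$ for $t\ge t_0$.
\end{proof}

The difficulty in Lemma \ref{lem:reg} is that every correction is undone when the candidate that made it is evicted, and those evictions could come in bursts. We show that hits spread the evictions out enough to leave a restoring drift.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Fix a regulated class, and let $S$ be the birth rate of its candidates. Every estimate below holds w.o.p.\ and uniformly in the class, so a union bound over the classes is allowed.

For a binary class, $S=\lambda p\varepsilon$. For a digit class, call \emph{users} the plain and red contents having that digit class. They form a group with $\lambda\nu=O(S\ell^3)$. If $S<\ell^8$, the class is a digit class and Lemma \ref{lem:flow}$(v)$ gives $U(t),U^0=O(\ell^{11})$, which suffices. So assume that $S\ge\ell^8$. We shall prove that $|Q|\le\ell^7$ on $[t_0,\tau]$.

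\smallskip\noindent\emph{Step 1: bookkeeping.}
Let $W_\chi(t)$ be the number of stored candidates of type $\chi\in\{0,1\}$. For a process $X$, write $X[I]$ for the sum of its jumps in the interval $I$. We have
\begin{equation}\label{eq:Q}
Q(t)=W_1(t)-W_1(t_0-)+R(t).
\end{equation}
For a digit class, $-R(t)$ is the change since $t_0-$ in the number of stored users. For a binary class, $2\ell R(t)$ is the change since $t_0-$ in the number of single slots in use. In the latter case only red and blue contents hold single slots of the class, and each holds at most one. In both cases Lemma \ref{lem:flow}$(iii)$--$(v)$ gives, for $t\in[t_0,\tau]$ and $I\subset[t_0,\tau]$ with $|I|\le1/2$,
\begin{gather}
R(t)=O(S/\ell),\qquad R[I]=O(S|I|/\ell+\ell^6),\label{eq:R}\\
W_0[I]+W_1[I]\ge-O(S|I|/\ell+\ell^6).\label{eq:W}
\end{gather}

Let $\tau_1$ be the first time in $[t_0,\tau]$ at which $|Q|>\ell^7$, with $\tau_1:=\tau$ if there is none. The jumps of $Q$ are bounded, so $Q=O(S/\ell)$ on $[t_0,\tau_1]$. By \eqref{eq:conc}, applied to the births marked with their coins, $W_1(t_0-)=S/2+O(S/\ell)$. Hence $W_1=S/2+O(S/\ell)$ on $[t_0,\tau_1]$, by \eqref{eq:Q} and \eqref{eq:R}. Moreover $W_0(t)+W_1(t)\ge S-O(S/\ell)$, because all candidates born in $(t-1+\delta,t]$ are stored at time $t$. Together with \eqref{eq:W}, this shows that for both types
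\begin{equation}\label{eq:pop}
W_\chi(t)\ge S/3,\qquad W_\chi[I]\ge-O(S/\ell)
\end{equation}
whenever $t\in[t_0,\tau_1]$, $I\subset[t_0,\tau_1]$ and $|I|\le1/2$.

\smallskip\noindent\emph{Step 2: three estimates on patterns.}
The pattern $\{0\}$ has positive probability. The patterns of the form $\{0,u\}$ have, in the variable $u>0$, the density
\[
\psi(u)=p^{-1}\,\EE\Big[e^{-\int h(v,Z_1)dv}\int h(v,Z_1)h(v+u,Z_1)\,dv\Big].
\]
By continuity of translations in $L^2$ and dominated convergence, $\psi(u)\to\psi(0)>0$ as $u\downarrow0$. Fix an integer $M\ge8$ such that, with $w:=1/M$, we have $\psi\ge c_0$ on $(0,4w]$. Fix a type $\chi$, put $J_i:=[iw,(i+1)w)$, and let $\mu_i$ be the number of candidates of type $\chi$ born in $J_i$. W.o.p., the following hold.
\begin{itemize}
\item[(a)] For every interval $H\subset[0,1-\delta)$, at least $cS|H|-O(\ell^2)$ candidates of type $\chi$ are born in $H$ and never requested again.
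\item[(b)] For every $0\le i\le M\tau$ and every interval $H\subset[(i+1)w,(i+4)w]$, at least $c_0\mu_i|H|/2-O(\ell^2)$ candidates of type $\chi$ born in $J_i$ have exactly two requests, the second one in $H$.
\item[(c)] For a suitable constant integer $T$ and all $t\in w\mathbb Z\cap[0,\tau]$, at most $S/6$ of the candidates stored at time $t$ were born before $t-T$.
\end{itemize}
Estimate (a) is \eqref{eq:conc} with $\gamma=1/2$, since types are decided by coins before $t_0$.

For (b), reveal the contents in order of birth, each with its whole pattern. The type of a candidate is determined before its own pattern is revealed, and that pattern is independent of everything revealed earlier. So the count $X$ in (b) is a sum of indicators whose conditional probabilities add up to some $\hat X\ge c_0\mu_i|H|$. An indicator $B$ of mean $\pi$ satisfies $\EE e^{-B}\le e^{-\pi/2}$. Therefore $\EE e^{\hat X/2-X}\le1$, and $\PP(X<\hat X/2-\ell^2)\le e^{-\ell^2}$. It remains to take a union bound over $i$ and over endpoints in $C^{-1}\mathbb Z$, using that $\mu_i=O(C)$ w.o.p.

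For (c), Lemma \ref{lem:flow}$(i)$ shows that a sojourn spends at most $2\#\Pi$ time units in $[0,\tau]$. So the count in (c) is bounded by a Poisson variable of mean $S\int_T^\infty\PP(2\#\Pi\ge u)\,du$. This mean is at most $S/12$ when $T$ is large, and \eqref{eq:conc} applies.

Let $L_\chi(I)$ be the number of candidates of type $\chi$ evicted during $I$. The second request in (b) is a hit, since $4w\le1/2$. Hence the candidates counted in (a) or (b) contribute to $L_\chi(I)$ whenever $H\subset I^*$.

\smallskip\noindent\emph{Step 3: both types are born in every window.}
We claim that
\begin{equation}\label{eq:mu}
\mu_i\ge cS\qquad\text{whenever }J_i\subset[0,\tau_1].
\end{equation}
For $i<M$ this follows from (a). For $i\ge M$, take
\[
I=[iw+\delta,(i+1)w)\subset[t_0,\tau_1],\qquad H=[(i-M)w+2\delta,\ (i-M+1)w-2\delta]\subset I^* .
\]
By \eqref{eq:pop}, $\mu_i\ge L_\chi(I)-O(S/\ell)$. For $i=M$, (a) now gives \eqref{eq:mu}. For $i>M$, (b) gives a constant $c_1\in(0,1]$ such that
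\[
\mu_i\ge c_1\mu_j-O(S/\ell)\qquad\text{for }j\in\{i-M-1,\,i-M-2\},\ j\ge0 .
\]
By iteration,
\begin{equation}\label{eq:iter}
\mu_i\ge c_1^n\mu_{i-n}-O(nS/\ell)
\end{equation}
whenever $n\le i$ is a sum of terms equal to $M+1$ or $M+2$. Every integer $n\ge M_1:=M(M+1)$ is such a sum.

If $i<M_1+(T+2)M$, we reach $i$ from an index in $\{0,\dots,M\}$ by a bounded number of steps of length $M+1$, and \eqref{eq:mu} follows. For larger $i$, put $t=(i-M_1)w\in[t_0,\tau_1]$. By \eqref{eq:pop} and (c), at least $S/6$ candidates of type $\chi$ were born in $[t-T,t]$. So $\mu_{i-n}\ge S/(6TM)$ for some $n$ with $M_1<n\le M_1+TM$. As $n$ is bounded, \eqref{eq:iter} gives \eqref{eq:mu} with a constant that does not depend on $i$.

\smallskip\noindent\emph{Step 4: both types leave steadily.}
Let $I\subset[t_0,\tau_1]$ with $|I|\le w$, so that $|I^*|\le2w$. Either $I^*\subset[0,3w]$, or $I^*\subset[(i+1)w,(i+4)w]$ for some $i\ge0$ with $J_i\subset[0,\tau_1]$. We use (a) in the first case, and (b) with \eqref{eq:mu} in the second. In both we get $L_\chi(I)\ge cS|I^*|-O(\ell^2)$. By Lemma \ref{lem:flow}$(ii)$ and $S=O(C)$,
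\begin{equation}\label{eq:leave}
L_\chi(I)\ge\kappa S|I|-O(\ell^6),\qquad\chi\in\{0,1\}.
\end{equation}

\smallskip\noindent\emph{Step 5: the restoring drift.}
Let $I$ be as in Step 4. If $Q(t-)\ge0$ for all $t\in I$, no candidate of type $1$ is born in $I$, so $W_1[I]=-L_1(I)$. By \eqref{eq:Q}, \eqref{eq:R} and \eqref{eq:leave},
\[
Q[I]\le-\kappa S|I|/2+O(\ell^6).
\]
If $Q(t-)<0$ for all $t\in I$, then $W_0[I]=-L_0(I)$. Using \eqref{eq:W} as well, we get
\[
Q[I]\ge\kappa S|I|/2-O(\ell^6).
\]
When $|I|=w$ the first term dominates in both bounds, because $S\ge\ell^8$.

Suppose that $Q(\tau_1)>\ell^7$. Consider the longest subinterval of $[t_0,\tau_1]$ that ends at $\tau_1$ and on which $Q(t-)\ge0$. The process enters it with a value $O(1)$. Cutting it into pieces of length $w$ and one shorter piece gives $Q(\tau_1)\le O(\ell^6)$, a contradiction. The case $Q(\tau_1)<-\ell^7$ is excluded in the same way.
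\end{proof}

\section{Lower bounds: the case of arbitrary allocators}\label{sec:lower}

In the long run, boundaries between fragments must disappear as fast as they are created. This balance underlies Knuth's fifty-percent rule \cite{knuth}. Here a boundary disappears only when its two sides are free together, and hits make that rare. So most contents must fit almost exactly into a union of gaps, and the question becomes how many sizes can be approximated by sums of $k$ gap lengths.

Put $s':=s+2$. From $t_0$ on, the gaps have total length at most $s'$, even between the evictions and the placement of a miss. Given $\Phi\in[1,C^{1/7}]$, let
\[
\eta:=s'\Phi\ell^6/C .
\]
An insertion is called a \emph{cut} if some gap contains both an interval of length $\eta$ that the insertion covers and an interval of length $\eta$ that it leaves free. Let $\zeta$ be the minimum of the following three stopping times:
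\begin{itemize}
\item the horizon $\tau$;
\item the first time $t$ at which $\int_0^tF(u)\,du$ exceeds $\Phi\tau C/a$;
\item the first time at which a content is evicted less than $1-\delta$ after its latest request, or is still stored more than $1+\delta$ after it.
\end{itemize}
If $\overline F\le\Phi$ and Lemma \ref{lem:flow}$(i)$ holds, then $\zeta=\tau$.

The two theorems are deduced from three lemmas. All estimates are uniform in the allocator.

\begin{Lemma}\label{lem:cuts}
The expected number of cuts in $[t_0,\zeta)$ is $o(C\tau)$.
\end{Lemma}

\begin{Lemma}\label{lem:crit}
Let $k\ge1$ and $\rho\in[\eta,1]$. Suppose that there are predictable finite sets $\Sigma_t\subset\R$, $t>t_0$, and a deterministic $\omega=o(1)$ with the following properties.\\
$(i)$ If an insertion at time $t$ has at most $k$ fragments and is not a cut, then its size is within $\rho$ of $\Sigma_t$.\\
$(ii)$ The $2\rho$-neighbourhood of $\Sigma_t$ has measure at most $\omega$.\\
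Then $\PP\big(\overline F\le\min\{\Phi,\theta(k+1)\}\big)\to0$ for every $\theta\in(0,1)$.
\end{Lemma}

\begin{Lemma}\label{lem:sums}
Consider finitely many positive numbers whose sum is at most $s'$. Let $\Sigma$ be the set of sums of at most $k$ of them, including $0$. If $0<2\rho\le s'$, then the $\rho$-neighbourhood of $\Sigma$ has measure at most $9ks'(2\rho/s')^{1/2^k}$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypothesis forces $k\le\log_2\log_2C$ and $s'\le\sqrt C$. Take $\Phi=\ell$ and $\rho=2k\eta$. Then $k+1\le\Phi$, $\rho\le1$ and $4\rho\le s'$.

A miss evicts the $j$ least recently requested contents, for some $0\le j\le\lceil1/a\rceil$. So the gaps available to the new content form one of $O(1)$ families, all known just before the miss. Keep the families of total length at most $s'$, and let $\Sigma_t$ be the set of sums of at most $k$ gap lengths from a single such family.

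Consider an insertion with at most $k$ fragments which is not a cut. Select the gaps in which it has a fragment of length at least $\eta$. In these gaps it leaves at most $2k$ free intervals, each shorter than $\eta$. Its fragments in the other gaps have total length less than $k\eta$. So its size is within $\rho$ of the total length of the selected gaps, which is condition $(i)$ of Lemma \ref{lem:crit}. By Lemma \ref{lem:sums} with radius $2\rho$, condition $(ii)$ holds with
\[
\omega=O\Big(ks'\big(8k\ell^7/C\big)^{1/2^k}\Big)=O\big(k\,\ell^{-4}(8k\ell^7)^{1/2}\big)=O\big(k^{3/2}\ell^{-1/2}\big)=o(1).
\]
Lemma \ref{lem:crit} now gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scan}]
Take $\Phi=C^{(1-\alpha)/7}$, $k=\lceil2\Phi\rceil$ and $\rho=\eta$. For each possible number of evictions, the order of the gaps is known before the miss. Let $\Sigma_t$ consist of the total lengths of the first $0,1,\dots,k$ gaps in these $O(1)$ orders. An insertion which is not a cut either covers less than $\eta$ of its last gap or leaves less than $\eta$ of it free. So condition $(i)$ of Lemma \ref{lem:crit} holds. Condition $(ii)$ holds with $\omega=O(k\eta)=O(\Phi^2\ell^6C^{\alpha-1})=o(1)$. Apply the lemma with $\theta=1/2$.
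\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cuts}]
Put $D:=\Phi\ell^2$ and $y:=1/(D\ell^2)$. Since $\Phi\le C^{1/7}$ and $\tau\ge C$,
\begin{equation}\label{eq:par}
(4D+2)\delta\le y,\qquad D\le\tau/\ell^2 .
\end{equation}
Every sojourn that ends before $\zeta$ lasts more than $1/2$. Hence a time interval of length $D$ before $\zeta$ contains at most $(2D+1)C/a$ insertions, and during it a given address is filled, or vacated, at most $2D+1$ times.

Call a request for content $m$ at time $t$ \emph{live} if $\int_t^{t+1/2}h(u-\xi_m,Z_m)\,du\ge1/\ell$. The expected number of requests in $[0,\tau]$ that are not live is
\[
\lambda\tau\,\EE\int h(u,Z_1)\,\ind\Big\{\int_u^{u+1/2}h(v,Z_1)\,dv<1/\ell\Big\}\,du .
\]
This is $o(C\tau)$ by dominated convergence, because the inner integral is positive for almost every $u$ with $h(u,Z_1)>0$. It remains to bound the number $G$ of cuts made at live requests in $[t_0,\zeta)$.

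\smallskip\noindent\emph{Step 1: pairs of addresses.}
Consider the pairs of addresses $(x,x+v)$ with $0<v<\eta$, equipped with the measure $dx\,dv$. Fix a cut and a number $v\in(0,\eta)$. Every arithmetic progression of step $v$ meets both intervals in the definition of a cut. It therefore has two consecutive terms in the gap of which exactly one is covered. So the pairs that are free before the placement and have exactly one address covered after it have measure at least $\int_0^\eta v\,dv=\eta^2/2$. Select the leftmost of them, up to measure exactly $\eta^2/2$. For each of the $G$ cuts, we say that it \emph{splits} its selected pairs.

\smallskip\noindent\emph{Step 2: a split has a fair chance of lasting.}
Fix a pair. The successive times at which it is split are stopping times. For such a time $t$, let $t^+$ be the minimum of $t+D$, $\zeta$, and the time at which the idle times of the two addresses since $t$ add up to $y$.

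The \emph{phase} of an occupied address at time $u$ is the time of the latest request for its occupant. The phase of a free address is $u$. The \emph{age} of an address is $u$ minus its phase, and before $\zeta$ it lies in $[0,1+\delta]$. A \emph{coincidence} is a hit on the occupant of one address of the pair, just before which the age of the other address is within $2y$ of an integer. We say that the split at $t$ \emph{lasts} if the inserted content is requested in $(t,t+1/2]$ and there is no coincidence in $(t,t^+)$.

While an address is occupied, its age grows at unit speed, and it restarts from $0$ at insertions and hits. Between two restarts, the address spends time at most $4y+\delta\le5y$ occupied with an age within $2y$ of an integer. It is free for at most $y$ time units during $(t,t^+)$. Hits on its occupant have intensity at most $\bar h$, so the expected number of restarts in $(t,t^+)$, given $\mathcal F_t$, is $O(D)$. Using the intensity bound again for the other address, the expected number of coincidences in $(t,t^+)$, given $\mathcal F_t$, is $O(Dy)=O(\ell^{-2})$. Since the request at $t$ is live,
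\begin{equation}\label{eq:last}
\PP(\text{the split at $t$ lasts}\mid\mathcal F_t)\ge1-e^{-1/\ell}-O(\ell^{-2})\ge\frac1{2\ell}.
\end{equation}

\smallskip\noindent\emph{Step 3: a lasting split keeps the pair apart.}
We claim that, after a lasting split at $t$, the two addresses are never free together during $(t,t^+)$, not even between the evictions and the placement of a miss.

Suppose that this happens for the first time at $u_1<t^+$. The addresses have no common occupant during $[t,u_1)$, since a common occupant needs both to be free when it is inserted. The content inserted at $t$ stays beyond $t+1/2$, so it receives a hit before $u_1$. Let $u_0$ be the time of the last hit on either address in $(t,u_1)$. Just after $u_0$, the difference of the two phases equals the age of the address that was not hit.

During $(u_0,u_1]$ a phase changes in only two ways. It grows at unit speed while its address is free, and it jumps by an amount in $[1-\delta,1+\delta]$ at an eviction. By \eqref{eq:par}, the difference of the phases therefore changes, modulo $1$, by at most $y+(4D+2)\delta\le2y$. At time $u_1$ both phases equal $u_1$. So the hit at $u_0$ was a coincidence. This contradiction proves the claim.

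\smallskip\noindent\emph{Step 4: counting.}
A split needs both addresses to be free. By Step 3, the intervals $[t,t^+)$ of the lasting splits of a pair are therefore disjoint. Throughout such an interval the pair $(x,x+v)$ is \emph{separated}, meaning that $(x,x+v]$ contains an endpoint of a fragment. Distinguishing the three possible values of $t^+$, we see that the number of lasting splits of the pair is at most
\[
\frac{\text{time separated in }[0,\zeta)}{D}+\frac{\text{sum of the two idle times in }[t_0,\zeta)}{y}+\#\{\text{splits in }(\zeta-D,\zeta)\}.
\]
We integrate this bound over the pairs. Each endpoint separates pairs of measure at most $\eta^2/2$, so the separated pairs at time $u$ have measure at most $\eta^2F(u)$. The free addresses have measure at most $s'$. Hence the integral is at most
\[
\frac{\eta^2\Phi\tau C}{aD}+\frac{2\eta s'\tau}{y}+\frac{\eta^2}2\cdot\frac{(2D+1)C}a=O\Big(\frac{\eta^2C\tau}{\ell^2}\Big),
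\]
where we used $s'/y=\eta C/\ell^2$ and \eqref{eq:par}. On the other hand, by Step 1, \eqref{eq:last} and Fubini's theorem, the number of lasting splits integrated over the pairs has expectation at least $\eta^2\,\EE[G]/(4\ell)$. Thus $\EE[G]=O(C\tau/\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Cover $[0,1]$ by at most $2/\rho$ disjoint cells of length $\rho$. The requests with size in a cell $B$ have intensity
\[
\Lambda_B(t):=\sum_mh(t-\xi_m,Z_m)\,\ind\{A_m\in B\}.
\]
By Campbell's formula, its mean is at most $\bar\Lambda:=\lambda V\bar f\rho$ and its variance is at most $\bar h\bar\Lambda$. The inequality $(x-\bar\Lambda)^+\le x^2/\bar\Lambda$, applied to $x=\Lambda_B(t)-\EE\Lambda_B(t)$, gives $\EE(\Lambda_B(t)-2\bar\Lambda)^+\le\bar h$.

By $(ii)$, at most $\omega/\rho$ cells meet the $\rho$-neighbourhood of $\Sigma_t$. As $\Sigma_t$ is predictable, the requests with size in this neighbourhood have intensity at most
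\[
2\bar\Lambda\omega/\rho+\sum_B(\Lambda_B(t)-2\bar\Lambda)^+ .
\]
The expectation of this quantity is $O(C\omega+1/\rho)=o(C)$, since $\rho\ge\eta\ge\ell^6/C$. Let $G_k$ be the number of insertions in $[0,\zeta)$ with at most $k$ fragments. There are $O(C)$ insertions in $[0,t_0]$, so $(i)$ and Lemma \ref{lem:cuts} yield $\EE[G_k]=o(C\tau)$.

Let $N_k(t)$ be the number of stored contents with at most $k$ fragments, and fix an integer $n$. Before $\zeta$, a sojourn of a content with at most $n$ requests lasts at most $2n$, and every content stored at time $t$ was requested in $[t-2,t]$. Therefore
\[
\EE\int_0^\zeta N_k(t)\,dt\le2n\,\EE[G_k]+2\lambda p\tau\,\EE\big[\#\Pi\,\ind\{\#\Pi>n\}\big].
\]
Letting $C\to\infty$ and then $n\to\infty$ shows that the left-hand side is $o(C\tau)$.

Suppose that Lemma \ref{lem:flow}$(i)$ holds and that $\overline F\le\min\{\Phi,\theta(k+1)\}$. Then $\zeta=\tau$. Since $F\ge(k+1)(N-N_k)$, we have
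\[
\int_0^\zeta N_k(t)\,dt\ge(1-\theta)\int_0^\tau N(t)\,dt\ge(1-\theta)(C-1)(\tau-2).
\]
By Markov's inequality, this has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
Let $v_j$ be the measure of the $\rho$-neighbourhood of the set of sums of at most $j$ terms, and put $z:=2\rho/s'\le1$. We prove by induction that $v_j\le9ks'z^{1/2^j}$ for $0\le j\le k$. This holds for $v_0=s'z$.

Let $j\ge1$ and $r>0$. A sum of at most $j$ terms, none larger than $r$, lies in $[0,jr]$. Any other sum is obtained by adding one of the at most $s'/r$ numbers larger than $r$ to a sum of at most $j-1$ terms. Hence
\[
v_j\le jr+2\rho+(s'/r)\,v_{j-1}.
\]
With $r=3s'z^{1/2^j}$, the induction hypothesis bounds the right-hand side by $(3k+1+3k)s'z^{1/2^j}\le9ks'z^{1/2^j}$.
\end{proof}

\section{Numerical illustration}

Table \ref{tab} lists the digit classes of Section \ref{sec:upper} for $C=2^{24}$. The rounding loss of the whole cache is at most $K/a$, and one slot of each digit class occupies at most $kK$ in total. The last column gives the number of equal chunks that a content of size $1$ would need for the same resolution $d_k$. As $k$ goes from $1$ to $3$, the number of classes hardly changes, while both memory bounds fall by more than two orders of magnitude.

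\begin{table}[ht]
\centering
\begin{tabular}{|c|r|c|r|r|r|}
\hline
$k$ & $K$ & $d_k$ & digit classes & $kK$ & equal chunks\\
\hline
1 & 4096 & $2^{-12}$ & 4096 & 4096 & 4\,096\\
2 & 64 & $2^{-18}$ & 4160 & 128 & 262\,144\\
3 & 8 & $2^{-21}$ & 4168 & 24 & 2\,097\,152\\
\hline
\end{tabular}
\caption{Parameters of the digit classes for $C=2^{24}$.}
\label{tab}
\end{table}

These figures are computed from the definitions and are not simulation results. They omit the number of reserve slots per class. The value $\ell^{12}$ used in the proof was chosen for simplicity and is far too large at this capacity, so Theorem \ref{thm:upper} should be read as an asymptotic statement.

\end{document}
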